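# A randomized adaptive discretization for Tikhonov–Phillips regularization with a posteriori parameter selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize a linear ill-posed equation by sampling its Galerkin matrix, with probabilities that depend on the current approximate solution. The operator is smoothing of known order $r$ relative to spaces of dimension $\sim2^{sj}$. The noise level $\delta$ and the source radius are known, but the source exponent $\nu>0$ is not. With any prescribed probability less than one, the scheme attains the optimal error $O(\delta^{2\nu/(2\nu+1)})$ from $O(\delta^{-(s/r)\max\{1,\,2/(2\nu+1)\}})$ inner products. Under additional Hilbert–Schmidt bounds, which hold for Sobolev kernels, and for $\nu<1/2$, it needs fewer inner products than any deterministic method by a power of $\delta$. We determine the optimal exponent of the cost among all randomized methods that are order optimal for every $\nu$.

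## 1 Introduction

This paper asks how many Galerkin coefficients are needed to solve an equation of the first kind

$$Ax=y \tag{1}$$

from data with $\|y-y_\delta\|\le\delta$. The solution lies in the range of $(A^*A)^\nu$ for an unknown $\nu>0$, and we require the optimal order of accuracy $\delta^{2\nu/(2\nu+1)}$.

Let $A$ and $A^*$ be smoothing of order $r$ relative to spaces of dimension $\sim2^{sj}$. For known $\nu\le1/2$, the estimates of Plato and Vainikko [10] show that $O(\delta^{-2s/(r(2\nu+1))})$ coefficients suffice. Pereverzev [9] introduced hyperbolic crosses into this problem, and Solodky studied their optimality for smoother solutions [11]; see also [12]. Maaß, Pereverzev, Ramlau and Solodky [7] coupled the size of the cross to the discrepancy principle. Their Theorem 2, with the count that follows it, gives optimal accuracy for unknown $\nu\in(0,1/2]$ from

$$O\Big(\delta^{-\frac{2s(\nu+1)}{r(2\nu+1)}}\log^{2+s/r}\frac1\delta\Big) \tag{2}$$

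inner products. For $s=1$, Erb and Semenova [4, Theorems 4.1 and 4.2] obtained the same power, with one logarithm fewer, for semiiterative methods and bounded ranges of $\nu$.

These schemes are deterministic. We show that random selection of the coefficients does better than any deterministic scheme. We use a scale of operator classes indexed by $\kappa\in[0,1]$. The value $\kappa=1$ covers the whole class of [7], while $\kappa=0$ already covers the integral operators with Sobolev kernels that illustrate it there. Put

$$\theta_1=\frac sr,\quad \theta_2=\frac{4s}{(1-\kappa)s+2r(2\nu+1)},\quad \theta_3=\frac{(1+\kappa)s}{r(2\nu+1)},\quad \theta=\max_i\theta_i. \tag{3}$$

Our main result, Theorem 2, gives optimal accuracy for every $\nu>0$, with prescribed probability, from $O(\delta^{-\theta})$ inner products up to a logarithmic factor. That factor is absent if $\kappa=1$ or $\nu\ge1/2$. If $r\ge s$, it is absent for all but at most one $\nu$. The result compares as follows.

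- The exponent $\theta$ is always smaller than the exponent in (2), and there is no saturation in $\nu$.
- For $\kappa<1$ and $\nu<1/2$, it is smaller than the exponent of every deterministic method, even one that knows $\nu$ (Theorem 1).
- For $\nu\ge1/2$ and every $\kappa$, deterministic methods need an extra logarithm if they are also order optimal, with a common constant, for source exponents in $[1/4,1/2]$ (Theorem 1).
- No randomized method that is order optimal for every $\nu$ has an exponent below $\theta$ (Theorem 3).

We count inner products only and make no claim about arithmetic work.

Several tools are borrowed. Sampling according to the squared coordinates of a vector is used by Clarkson, Hazan and Woodruff [2]. Stochastic saddle point iterations around a reference point appear in [1, 8], where the product with the reference point is computed exactly; here it has to be sampled too. Applying an operator to a prescribed tolerance follows adaptive wavelet methods [3], and distributing samples over levels follows Heinrich's work on equations of the second kind [5]. Our treatment of $\nu>1/2$ uses the cross of [7, 9] and a selection from nested sets in the spirit of Lepskii [6].

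## 2 Notation and basic assumptions

Let $H$ be a real Hilbert space with orthonormal basis $\varphi_1,\varphi_2,\dots$. Fix $r>0$ and $s\ge1$. The spaces $V_0\subset V_1\subset\dots$ are spanned by initial segments of the basis, and $c_0^{-1}2^{sj}\le\dim V_j\le c_02^{sj}$. Let $P_j$ be the orthogonal projection onto $V_j$, and put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$. The class $\mathcal H^r$ consists of the operators with

$$\|(I-P_{j-1})A\|\le2^{-rj},\qquad\|A(I-P_{j-1})\|\le2^{-rj}\qquad(j\ge0). \tag{4}$$

In particular $\|A\|\le1$. Every class $\mathcal H^r_\gamma$ of [7] lies in $\mathcal H^r$ after division by a constant. Conversely, $\mathcal H^r\subset\mathcal H^r_2$ when the space $H^r$ of [7] carries the norm $\sup_j2^{rj}\|(I-P_{j-1})v\|$.

The block $A_{jk}=Q_jAQ_k$ has norm at most $a_{jk}=2^{-r\max(j,k)}$. For $0\le\kappa\le1$, let $\mathcal H^{r,\kappa}$ consist of those $A\in\mathcal H^r$ whose blocks satisfy the Hilbert–Schmidt bounds

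$$\|A_{jk}\|_{HS}^2\le F_{jk}(\kappa):=c_0\,2^{\kappa s\min(j,k)}a_{jk}^2. \tag{5}$$

Since $A_{jk}$ has rank at most $c_02^{s\min(j,k)}$, we have $\mathcal H^{r,1}=\mathcal H^r$.

Throughout, $p=2\nu$, $|A|=(A^*A)^{1/2}$ and $0<\delta\le1$. A problem belongs to $\Phi^{\kappa,\nu}$ if

$$A\in\mathcal H^{r,\kappa},\qquad x^\dagger=|A|^pv,\quad\|v\|\le1,\qquad y=Ax^\dagger,\quad\|y-y_\delta\|\le\delta. \tag{6}$$

Any other known source radius reduces to this case by scaling. The classes decrease as $\nu$ increases. For $0<p\le1$, the moment inequality and the polar decomposition give

$$\|(I-P_{k-1})x^\dagger\|\le\|A(I-P_{k-1})\|^p\le2^{-rkp}, \tag{7}$$

$$z=|A|^pv\ \Longrightarrow\ \|z\|\le\|v\|^{1/(1+p)}\|Az\|^{p/(1+p)}, \tag{8}$$

$$z=A^*w\ \Longrightarrow\ z=|A|^pv\ \text{ for some $v$ with }\ \|v\|\le\|z\|^{1-p}\|w\|^p. \tag{9}$$

A *method* successively evaluates inner products $(A\varphi_l,\varphi_i)$ and $(y_\delta,\varphi_i)$ and returns some $\hat x\in H$. Each choice may depend on the earlier values and, for a randomized method, on random numbers. Computed values are stored, and $card(IP)$ is the number of distinct inner products evaluated.

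A method is *$(\nu,C,N)$-successful* if, on every problem of $\Phi^{\kappa,\nu}$, the event

$$\|\hat x-x^\dagger\|\le C\delta^{p/(1+p)}\quad\text{and}\quad card(IP)\le N$$

has probability at least $3/4$. For a deterministic method this means that both bounds always hold.

The letter $c$ denotes positive constants independent of $\delta$ and of the problem, and $\sim$ denotes two-sided bounds with such constants. We write $(u\otimes v)z=(z,v)u$. For a finite index set $L$, put $\varphi_L=|L|^{-1/2}\sum_{l\in L}\varphi_l$.

## 3 The limits of deterministic discretization

We first establish the benchmark against which the new scheme is measured.

**Theorem 1.** *Fix $\kappa\in[0,1]$, $\nu>0$ and $C>0$. For small $\delta$, every deterministic $(\nu,C,N)$-successful method satisfies the following.*

*(i) If $\nu\le1/2$, then $N\ge c\,\delta^{-2s/(r(2\nu+1))}$.*

*(ii) If $\nu\ge1/2$ and the method is also $(\nu',C,\infty)$-successful for all $\nu'\in[1/4,1/2]$, then $N\ge c\,\delta^{-s/r}\log(1/\delta)$.*

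The following test problems will also be used in Section 5. Let $I_m$ index the last $M=\lfloor\dim V_m/2\rfloor$ basis elements of $V_m$. There is a fixed $m_0$ such that these elements are orthogonal to $V_{m-m_0}$ for all $m\ge m_0$. Fix $i_0\in I_m$ and $0<p\le1$, and let the positive integers $R,t$ satisfy

$$U:=Rt\le M/16,\qquad R\,(U/M)^{1/p}\le M^\kappa. \tag{10}$$

Choose distinct $i_1,\dots,i_R\in I_m\setminus\{i_0\}$ and disjoint sets $L_1,\dots,L_R\subset I_m$ of size $t$, with union $L$. With $\sigma=c_12^{-rm}$ and $\sigma'=\sigma(U/M)^{1/(2p)}$, put

$$A=\sigma\,\varphi_{i_0}\otimes\varphi_{I_m}+\sigma'\sum_{a=1}^R\varphi_{i_a}\otimes\varphi_{L_a},\qquad x^\dagger=\frac{\sigma^p}{2\sqrt M}\sum_{l\in I_m\setminus L}\varphi_l,\qquad y_\delta=y. \tag{11}$$

**Lemma 1.** *For a sufficiently small constant $c_1$, the problems (11) belong to $\Phi^{\kappa,\nu}$. Their right-hand side does not depend on the choice of the $i_a$ and $L_a$.*

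*Proof.* We have $\|A\|\le2\sigma$ and $\|A\|_{HS}^2=\sigma^2+R\sigma'^2\le2\sigma^2M^\kappa$. Only blocks with $m-m_0<j,k\le m$ are nonzero. This gives (4) and (5) for small $c_1$.

Next, $x^\dagger=\frac12\sigma^p(\varphi_{I_m}-\sqrt{U/M}\,\varphi_L)$, where $\sigma\varphi_{I_m}=A^*\varphi_{i_0}$ and $\sigma'\varphi_L=A^*\varphi_{\{i_1,\dots,i_R\}}$. By (9), each of the two terms of $x^\dagger$ has a source element of norm at most $1/2$. Finally, $y=\frac12\sigma^{1+p}(1-U/M)\varphi_{i_0}$. ∎

*Proof of Theorem 1.* (i) Take $R=1$, $t=\lfloor M/16\rfloor$, and the largest $m$ with $\sigma^p>16C\delta^{p/(1+p)}$. Then $M\sim\delta^{-s/(r(1+p))}$. Run the method, for at most $N$ evaluations, on the operator $\sigma\varphi_{i_0}\otimes\varphi_{I_m}$ and the right-hand side of Lemma 1.

If $N<M(M-1)/2$, some row $i_1\in I_m\setminus\{i_0\}$ has at least $M/2$ unread columns in $I_m$. Two disjoint choices of $L_1$ among them give problems with the same output. Their solutions are at distance at least $\sigma^p/8$, a contradiction.

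(ii) Let $\chi$ be the normalization of $\sum_k2^{-rk}\varphi_{I_k}$, where $k$ runs over the positive multiples of $m_0$. Run the method on $A^0=\sigma_0\varphi_1\otimes\chi$ and $x^0=\rho\chi$, with exact data. We choose first $\sigma_0$ and then $\rho$ to be small constants, so that this problem is in $\Phi^{0,\nu}$.

Fix a large constant $\Lambda$. At least $c\log(1/\delta)$ of the above $k$ satisfy $2^{-rk}=\Lambda\delta^{p'/(1+p')}$ for some $p'\in[1/2,1]$. For such a $k$ put $j=\lfloor k/p'\rfloor\ge k$. Suppose that, in some row $2\le i\le\dim V_j$, the set $L\subset I_k$ of unread columns has size at least $|I_k|/2$. Then $b=(\chi,\varphi_L)\sim2^{-rk}$, and $b\le1/2$ for small $\delta$. Put

$$A=A^0+\sigma_02^{-rj}\varphi_i\otimes\varphi_L,\qquad x^\dagger=\rho\,\frac{\chi-b\varphi_L}{1-b^2}.$$

The operator has rank two and lies in $\mathcal H^{r,0}$ for small $\sigma_0$, and $Ax^\dagger=A^0x^0$. By (9), $x^\dagger=|A|^{p'}v$ with $\|v\|\le2\rho\sigma_0^{-1}(1+b2^{rjp'})\le1$ for small $\rho$.

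Both problems therefore lie in $\Phi^{0,p'/2}$, and they produce the same output. But $\|x^0-x^\dagger\|\ge\rho b>2C\delta^{p'/(1+p')}$ for large $\Lambda$, a contradiction. Hence at least $c2^{s(j+k)}\ge c\delta^{-s/r}$ entries with columns in $I_k$ are read. The sets $I_k$ are disjoint, so summation over $k$ proves (ii). ∎

## 4 A randomized adaptive discretization scheme

To *sample a product $Wu$ with intensity $\mu>0$*, keep each entry $W_{il}$ independently with probability $\pi_l=\min\{1,\mu u_l^2\}$. In each row, sum $W_{il}u_l/\pi_l$ over the kept entries. The result is an unbiased estimate of $Wu$ with independent coordinates. If $W$ has $D$ rows, then

$$\operatorname{Var}(\text{coordinate }i)\le\mu^{-1}\sum_lW_{il}^2,\qquad \mathbb E(\text{number of entries read})\le D\mu\|u\|^2. \tag{12}$$

Every sampling operation uses fresh random numbers. We build two procedures from this operation.

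**The procedure $\mathrm{APPLY}_\kappa(u,h)$.** Let $u$ have finitely many nonzero coordinates and let $0<h\le1$. Write $J=2^{sj}$, $K=2^{sk}$ and

$$\Gamma_{jk}(X)=\min\{JK,\ J\min(J,K)^\kappa X^2\}.$$

For integers $0\le j_0,k_0\le r^{-1}\log_2(1/h)$, put

$$h_{jk}=\frac{h}{16\,(1+(j-j_0)^2)(1+(k-k_0)^2)},\qquad X_{jk}=\frac{a_{jk}\|Q_ku\|}{h_{jk}}.$$

Then $\sum h_{jk}\le h$, and only finitely many $X_{jk}$ exceed $1$. Choose the centre $(j_0,k_0)$ that minimizes

$$\Gamma=\sum_{X_{jk}>1}\Gamma_{jk}(X_{jk}).$$

This choice requires no entries of $A$. Discard the blocks with $X_{jk}\le1$. Sample each remaining product $A_{jk}Q_ku$ with intensity $F_{jk}(\kappa)/h_{jk}^2$, and return the sum $\xi$. By (12), the expected number of entries read is at most $c_0^2\Gamma$.

**Lemma 2.** *Let $A\in\mathcal H^r$ and $v_i=\operatorname{Var}(\xi,\varphi_i)$. The coordinates of $\xi$ are independent, and $\|\mathbb E\xi-Au\|\le h$. Moreover:*

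*(a) If $A\in\mathcal H^{r,\kappa}$, then $\mathbb E\|\xi-Au\|^2\le2h^2$.*

*(b) For $\mathrm{APPLY}_{1/2}$ and every $A\in\mathcal H^r$, we have $\sum_iv_i^2\le h^4$.*

*Proof.* Different rows use independent choices, and a discarded block contributes at most $h_{jk}$ to the bias. Under (5), the estimate (12) gives $\sum v_i\le\sum h_{jk}^2\le h^2$. This proves (a).

The row norms $\rho_i$ of $A_{jk}$ satisfy $\rho_i\le a_{jk}$ and $\sum\rho_i^2\le F_{jk}(1)$. Hence $(\sum\rho_i^4)^{1/2}\le F_{jk}(1/2)$. The vector of variances contributed by this block therefore has Euclidean norm at most $h_{jk}^2$. The triangle inequality gives (b). ∎

We call $(\kappa,\nu)$ *regular* if either $\theta_1>\max\{\theta_2,\theta_3\}$ or $\theta_2>\max\{\theta_1,\theta_3\}$.

**Lemma 3.** *Let $0<p\le1$ and $\|Q_ku\|\le b2^{-rkp}$ for all $k$. Then $\Gamma\le ch^{-\theta}\log^c(2/h)$, with constants depending on $b$ but not on $u$ or $h$. The logarithm can be omitted if $(\kappa,\nu)$ is regular, or if $\kappa=1$ and $p<1$.*

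*Proof.* Let $e>0$ and $\lambda=\min\{1,e/2\}$. Bounding a minimum by a geometric mean gives $\Gamma_{jk}(X)\le JK^{1-\lambda}\min(J,K)^{\kappa\lambda}X^e$ for $X\ge1$. Consequently, whenever $1\le X\le Ya_{jk}2^{-rkp}$,

$$\Gamma_{jk}(X)\le Y^eK^{g(e)}\cdot\begin{cases}(J/K)^{1-e/\theta_1},&j\ge k,\\ J/K,&j<k,\end{cases} \tag{13}$$

where

$$g(e)=2-(1-\kappa)\lambda-\frac{(1+p)e}{\theta_1}=\max\Big\{2\Big(1-\frac e{\theta_2}\Big),\ (1+\kappa)\Big(1-\frac e{\theta_3}\Big)\Big\}.$$

Inequality (13) also holds for $p=0$. We apply it with $Y=b/h_{jk}$. It suffices to bound $\Gamma$ for one admissible centre.

For the centre $(0,0)$, only indices $j,k\le c\log(2/h)$ occur in $\Gamma$. Taking $e=\theta$ proves the first assertion. The second assertion splits into two cases. In both, $\varepsilon>0$ is small and fixed.

*Case 1: $\theta=\theta_2>\theta_1$, and either $\theta_3<\theta_2$ or $\kappa=1$.* Here $g(e)=2(1-e/\theta)$ near $e=\theta$. Since $\theta/(2s)\le1/r$, we may choose $j_0=k_0$ with $K_0=2^{sk_0}\sim h^{-\theta/2}$. Then

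$$h^{-e}K^{g(e)}\sim h^{-\theta}(K/K_0)^{g(e)}.$$

Use $e=\theta+\varepsilon$ for $k\ge k_0$, and $e=\theta-\varepsilon>\theta_1$ for $k<k_0$. Each term of $\Gamma$ is at most $h^{-\theta}2^{-c|k-k_0|-c|j-k|}$ times a fixed polynomial in $|j-k_0|$ and $|k-k_0|$. The sum is $O(h^{-\theta})$.

*Case 2: $\theta=\theta_1>\max\{\theta_2,\theta_3\}$.* Here $g(\theta)<0$. Choose $k_0=0$ and $J_0=2^{sj_0}\sim h^{-\theta}$, so that

$$h^{-e}J^{1-e/\theta}\sim h^{-\theta}(J/J_0)^{1-e/\theta}.$$

For $j\ge k$, use $e=\theta+\varepsilon$ if $j\ge j_0$, and $e=\theta-\varepsilon$ otherwise. These terms are at most $h^{-\theta}2^{-c|j-j_0|-ck}$ times a fixed polynomial in $|j-j_0|$ and $k$. For $j<k$, use $e=\theta-\varepsilon$. These terms sum to at most $ch^{-\theta+\varepsilon}(1+j_0)^c$. Both contributions are $O(h^{-\theta})$. ∎

**The procedure $\mathrm{SOLVE}(u,f,\tau,h)$.** The regularization parameter is $\alpha=\tau^2$, with $0<\tau\le1$. Let $n=n(\tau)\ge0$ be minimal with $2^{-r(n+1)}\le\tau/100$, and put $B=P_nAP_n$. Then

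$$\|A-B\|\le\tau/50,\qquad 2^{rn}<100/\tau. \tag{14}$$

For an operator $W$, define the skew-adjoint operator $S_W(d,w)=(W^*w,-Wd)$ on $H\times H$. Given $u\in V_n$, we approximate the solution $z^*\in V_n\times V_n$ of

$$(\tau+S_B)z^*=-(\tau u,P_nf). \tag{15}$$

Its first component minimizes the Tikhonov functional $\|Bd-f\|^2+\tau^2\|u+d\|^2$. Fix a failure probability $\eta'\in(0,1)$ and put $\omega^2=\eta'h^2/\tau^2$. Starting from $z_0=0$, perform $\lceil2\tau^{-2}\ln(5000/\eta')\rceil$ steps

$$z_{i+1}=z_i-\frac\tau2\big(\tau z_i+\zeta_i+(\tau u,P_nf)\big),\qquad z_i=(d_i,w_i),$$

and return the last iterate $z$. The estimate $\zeta_i$ of $S_Bz_i$ is obtained by sampling all products $A_{jk}Q_kd_i$ and $A_{jk}^*Q_jw_i$, $j,k\le n$, with intensities $2(n+1)^2F_{jk}(\kappa)/\omega^2$.

Let $\theta^0$ be the value of $\max\{\theta_2,\theta_3\}$ at $\nu=0$. Note that $\theta^0\ge\theta_1$.

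**Lemma 4.** *If $A\in\mathcal H^{r,\kappa}$ and $\|z^*\|\le50h/\tau$, then $\|z-z^*\|\le h/\tau$ with probability at least $1-\eta'$. The expected number of distinct entries read is at most $c(n+1)^4(\eta')^{-2}\tau^{-\theta^0}$.*

*Proof.* Since $S_B$ is skew-adjoint and $\|S_B\|\le1$,

$$\big\|I-\tfrac\tau2(\tau+S_B)\big\|^2\le(1-\tau^2/2)^2+\tau^2/4\le1-\tau^2/2.$$

Given $z_i$, the estimate $\zeta_i$ is unbiased and has total variance at most $\omega^2$. Hence

$$\mathbb E\|z_{i+1}-z^*\|^2\le(1-\tau^2/2)\,\mathbb E\|z_i-z^*\|^2+\tau^2\omega^2/4,$$

and so $\mathbb E\|z_i-z^*\|^2\le\exp(-i\tau^2/2)\|z^*\|^2+\omega^2/2$. At the last step this is at most $\omega^2$, and Markov's inequality proves the first assertion.

The same bound gives $\mathbb E\|z_i\|^2\le ch^2/\tau^2$ for all $i$. By (12), the expected number of readings in block $(j,k)$ over all steps is at most

$$c(n+1)^2(\eta')^{-2}\max(J,K)\min(J,K)^\kappa(2^{rn}a_{jk})^2.$$

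The block has at most $c_0^2JK$ entries. By symmetry, the expected number of distinct entries is therefore at most $c(n+1)^2(\eta')^{-2}\sum_{k\le j\le n}\Gamma_{jk}(2^{rn}a_{jk})$. Now apply (13) with $p=0$, $Y=2^{rn}$ and $e=\theta^0$, and use (14). ∎

**The algorithm.** The parameters are $r,s,c_0,\kappa,\delta$ and a failure probability $\eta\in(0,1)$. Put

$$\ell=\lceil\log_2(1/\delta)\rceil,\qquad h_l=2^l\delta,\qquad h_l'=\tfrac14\sqrt\eta\,2^{l/2}\delta,\qquad\eta'=\frac{\eta}{4(2\ell+3)}.$$

Compute $\hat y=P_{n_0}y_\delta$, where $n_0\ge0$ is minimal with $2^{-r(n_0+1)}\le\delta$. Thus $\|\hat y-y\|\le2\delta$.

1. *Test a smooth candidate.* Let $n_1\ge0$ be minimal with $2^{-r(n_1+1)}\le\sqrt\delta$. With $P=P_{n_1}$ and $B_1=PAP$, compute
$$w_0=(\delta+B_1B_1^*)^{-1}P\hat y,\qquad u_0=B_1^*w_0.$$
If $\|w_0\|>4$, go to step 3. Otherwise let $\xi_1,\xi_2$ be independent results of $\mathrm{APPLY}_{1/2}(u_0,h_0')$, and put $Z=(\hat y-\xi_1,\hat y-\xi_2)$. If $Z>440\delta^2$, go to step 3.

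2. *Refine the accepted candidate.* Let $n_2\ge0$ be maximal with $(n_2+1)2^{sn_2}\le\delta^{-s/r}$. Compute the cross $A_\times=\sum_{j=0}^{n_2}Q_jAP_{n_2-j}$. Let $\Pi_\tau$ be the spectral projection of $T=A_\times^*A_\times$ for $[0,\tau^2]$, and put
$$\mathcal C_\tau=\{x:\ \|x-u_0\|\le4\sqrt\delta,\ \ \|B_1x-P\hat y\|\le4\delta,\ \ \|\Pi_\tau x\|\le\delta/\tau\}.$$
Take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\mathcal C_\tau\ne\emptyset$. Return the element of least norm in $\mathcal C_\tau$ and stop.

3. *Apply the discrepancy principle at decreasing noise levels.* Set $u=0$ and $\tau=1$. For $l=\ell,\ell-1,\dots,0$:

   (a) Compute $f=\hat y-\mathrm{APPLY}_\kappa(u,h_l')$.

   (b) Compute $(d,w)=\mathrm{SOLVE}(u,f,\tau,h_l)$.

   (c) If $\|\tau w-(I-P_{n(\tau)})f\|\le6h_l$, replace $u$ by $u+d$ and pass to the next $l$. Otherwise halve $\tau$. If now $\tau<\delta/2$, return $0$ and stop; if not, go back to (b).

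   After level $0$, return $u$.

The sets $\mathcal C_\tau$ are closed and convex, and they decrease as $\tau$ increases. Since $B_1u_0-P\hat y=-\delta w_0$, they contain $u_0$ for $\tau\le\delta/4$. The element of least norm lies in $V_{\max(n_1,n_2)}$, so step 2 is a well-defined finite-dimensional problem. Step 3 calls SOLVE at most $2\ell+3$ times.

To analyse steps 1 and 2, put $\bar f=\hat y-\mathbb E\xi_1$. We call the test *good* if $Z$ is not computed, or if

$$\big|Z-\|\bar f\|^2\big|\le\tfrac12(\|\bar f\|^2+\delta^2). \tag{16}$$

**Lemma 5.** *For every problem in $\Phi^{1,\nu}$, the test is good with probability at least $1-\eta/4$. If it is good, then:*

*(a) For $\nu\ge1/2$, the algorithm enters step 2.*

*(b) For every $\nu>0$, an output of step 2 satisfies $\|\hat x-x^\dagger\|\le C_\nu\delta^{p/(1+p)}$, with $C_\nu=22$ for $\nu\le1/2$.*

*Proof.* By independence and Lemma 2(b), $\mathbb EZ=\|\bar f\|^2$ and

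$$\operatorname{Var}Z=2\sum_i(\bar f,\varphi_i)^2v_i+\sum_iv_i^2\le2\|\bar f\|^2h_0'^2+h_0'^4.$$

Chebyshev's inequality bounds the probability that (16) fails by $4h_0'^2/\delta^2=\eta/4$. We also note that $\|\bar f\|$ and $\|Au_0-y\|$ differ by at most $3\delta$.

(a) Write $x^\dagger=A^*v'$ with $\|v'\|\le1$. By (4) and (7), $\|A-B_1\|\le2\sqrt\delta$ and $\|P\hat y-B_1x^\dagger\|\le2\delta$. Insert $x^\dagger=B_1^*v'+(A-B_1)^*v'$ into

$$w_0=(\delta+B_1B_1^*)^{-1}\big[B_1x^\dagger+(P\hat y-B_1x^\dagger)\big],$$

$$u_0-x^\dagger=(\delta+B_1^*B_1)^{-1}\big[B_1^*(P\hat y-B_1x^\dagger)-\delta x^\dagger\big].$$

The usual resolvent bounds give $\|w_0\|\le1+1+2=4$ and $\|u_0-x^\dagger\|\le(1+\frac12+2)\sqrt\delta\le4\sqrt\delta$. Hence

$$\|Au_0-y\|\le\|B_1(u_0-x^\dagger)\|+8\delta\le14\delta.$$

Thus $\|\bar f\|\le17\delta$, and (16) gives $Z\le434\delta^2$.

(b) First let $p\le1$. Acceptance and (16) imply $\|\bar f\|\le30\delta$, so $\|Au_0-y\|\le33\delta$. The element $\tilde u=A^*w_0$ satisfies $P\tilde u=u_0$. Therefore $\|\tilde u-u_0\|\le4\sqrt\delta$ and $\|A(\tilde u-u_0)\|\le4\delta$. By (9), $\tilde u-x^\dagger$ has a source element of norm at most $5$. Now (8) yields

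$$\|\hat x-x^\dagger\|\le8\sqrt\delta+5^{1/(1+p)}(37\delta)^{p/(1+p)}\le22\,\delta^{p/(1+p)}.$$

Next let $p>1$. By the proof of (a), $x^\dagger$ satisfies the first two constraints of $\mathcal C_\tau$. Thus $z=\hat x-x^\dagger$ obeys $\|z\|\le8\sqrt\delta$ and $\|Az\|\le6\delta+16\delta=22\delta$. In particular, only small $\delta$ need to be considered.

As in [7, Lemma 1], compare $T=\sum_jP_{n_2-j}A^*Q_jAP_{n_2-j}$ termwise with $A^*A=\sum_jA^*Q_jA$. By (4),

$$\Delta:=\|A^*A-T\|\le(2n_2+3)2^{-r(n_2+1)}\le c\,\delta\log^{1+r/s}(2/\delta).$$

Let $q=\lceil p/2\rceil$, and let $\tau$ be the largest power of two with $2^{q+1}\tau^{1+p}\le\delta$. Put $G=\tau^2(\tau^2+T)^{-1}$ and $G_0=\tau^2(\tau^2+A^*A)^{-1}$. These are contractions, and

$$G-G_0=\tau^{-2}G(A^*A-T)G_0,\qquad\|G_0^qx^\dagger\|\le\tau^p,\qquad\|G_0x^\dagger\|\le\tau^{\min(p,2)}.$$

Using $G^q-G_0^q=\sum_{i<q}G^{q-1-i}(G-G_0)G_0^i$, we obtain, for small $\delta$,

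$$\tau\|\Pi_\tau x^\dagger\|\le2^q\tau\|G^qx^\dagger\|\le2^q\tau^{1+p}+2^qq\,\Delta\,\tau^{\min(p,2)-1}\le\delta.$$

So $x^\dagger\in\mathcal C_\tau$, and nestedness gives $\hat x\in\mathcal C_\tau$. Consequently

$$\tau^2\|z\|^2\le\tau^2\|\Pi_\tau z\|^2+(Tz,z)\le4\delta^2+(22\delta)^2+\Delta\|z\|^2.$$

Since $p>1$, we have $\Delta\le\tau^2/2$ for small $\delta$. Hence $\|z\|\le c\delta/\tau\le c\delta^{p/(1+p)}$. ∎

In step 3, a call of APPLY is *good* if its error is at most $h_l$. A call of SOLVE is *good* if $\|z-z^*\|\le h_l/\tau$.

**Lemma 6.** *Let $p\le1$. As long as all preceding calls in step 3 have been good, the following statements hold.*

*(a) At level $l$, we have $\tau\ge\frac12h_l^{1/(1+p)}\ge\delta/2$, and every call of SOLVE has $\|z^*\|\le50h_l/\tau$.*

*(b) At the end of level $l$, we have $\|u-x^\dagger\|\le14h_l^{p/(1+p)}$ and $\|Q_ku\|\le2801\cdot2^{-rkp}$ for all $k$.*

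*Proof.* Let $x_\tau=(\tau^2+A^*A)^{-1}A^*y$ and $\varrho(\tau)=\|Ax_\tau-y\|$. The function $\varrho$ is nondecreasing. The spectral theorem and (8) give

$$\varrho(\tau)\le\tau^{1+p},\qquad\|x_\tau-x^\dagger\|\le\varrho(\tau)^{p/(1+p)},\qquad\|x_\tau-x_{\tau_0}\|\le\frac{\varrho(\tau_0)}{2\tau}\quad(\tau\le\tau_0). \tag{17}$$

The last bound follows from $x_\tau-x_{\tau_0}=(\tau_0^2-\tau^2)(\tau^2+A^*A)^{-1}A^*(\tau_0^2+AA^*)^{-1}y$.

Write $h=h_l$, and let $\tau_0$ be the parameter at the start of level $l$. We prove by induction that, at this moment,

$$\varrho(\tau_0)\le22h,\qquad\|u-x_{\tau_0}\|\le10h/\tau_0. \tag{18}$$

This holds for $l=\ell$, where $h\ge1$, $u=0$ and $\tau_0=1$.

Assume (18) and let $\tau\le\tau_0$. By (17), the pair $z_\tau=(x_\tau-u,\ (Ax_\tau-y)/\tau)$ has norm at most $43h/\tau$. Put $z^\circ=z^*-(0,(I-P_n)f/\tau)$. Then

$$(\tau+S_A)z_\tau=-(\tau u,\ y-Au),\qquad(\tau+S_B)z^\circ=-(\tau u,\ f).$$

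A good call of APPLY gives $\|f-(y-Au)\|\le3h$. Since $\|(\tau+S_B)^{-1}\|\le1/\tau$, subtraction and (14) give

$$\tau\|z^\circ-z_\tau\|\le3h+\|A-B\|\,\|z_\tau\|\le4h.$$

In particular $\|z^*\|\le\|z^\circ\|\le47h/\tau$. If the call of SOLVE is good, then

$$\|u+d-x_\tau\|\le5h/\tau,\qquad\Big|\,\|\tau w-(I-P_n)f\|-\varrho(\tau)\Big|\le5h.$$

Acceptance therefore implies $\varrho(\tau)\le11h$, and (18) holds at the next level. Rejection implies $h<\varrho(\tau)\le\tau^{1+p}$, so the halved parameter exceeds $\frac12h^{1/(1+p)}$. This lower bound holds initially because $h_\ell<2$, and it persists when $h$ decreases. Thus (a) is proved.

By (17) and (a), the accepted element has error at most $(11h)^{p/(1+p)}+5h/\tau\le14h^{p/(1+p)}$. It lies in $V_{n(\tau)}$. For $k\le n(\tau)$, (a) and (14) give $h^{1/(1+p)}\le2\tau\le200\cdot2^{-rk}$. Together with (7), this proves (b). ∎

## 5 Complexity of the randomized scheme

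**Theorem 2.** *Let $r>0$, $s\ge1$, $\kappa\in[0,1]$ and $\eta\in(0,1)$. The algorithm of Section 4 does not use $\nu$. For every $\nu>0$, every $0<\delta\le1$ and every problem in $\Phi^{\kappa,\nu}$, with probability at least $1-\eta$,*

$$\|\hat x-x^\dagger\|\le C_\nu\,\delta^{2\nu/(2\nu+1)}\qquad\text{and}\qquad card(IP)\le c\,\delta^{-\theta}\log^{c}(2/\delta).$$

*Here $\theta$ is given by (3), the constants depend only on $r,s,c_0,\kappa,\nu,\eta$, and $C_\nu=22$ for $\nu\le1/2$. The logarithm can be omitted if $\kappa=1$, if $\nu\ge1/2$, or if $(\kappa,\nu)$ is regular. In particular, on the whole class $\mathcal H^r$ the bound is*

$$card(IP)\le c\,\delta^{-\frac sr\max\{1,\frac2{2\nu+1}\}}.$$

*Proof.* The vector $\hat y$ and the matrices $B_1$ and $A_\times$ require $O(\delta^{-s/r})$ inner products. If $Z$ is computed, then $u_0=PA^*w_0$ satisfies $\|Q_ku_0\|\le4\cdot2^{-rk}$. The pair $(1/2,1/2)$ is regular, with exponent $s/r$. By Lemma 3, steps 1 and 2 therefore have expected cost $O(\delta^{-s/r})$.

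For $\nu\ge1/2$ we have $\theta=s/r$. In this case the theorem follows from Lemma 5 and Markov's inequality.

Let $\nu<1/2$. Conditionally on the past, Lemma 2(a) shows that the call of APPLY at level $l$ is bad with probability at most $2h_l'^2/h_l^2=2^{-l}\eta/8$. If the preceding calls were good, Lemmas 4 and 6 show that a call of SOLVE is bad with probability at most $\eta'$. Hence the test and all calls are good with probability at least $1-3\eta/4$. On this event, Lemmas 5 and 6 give the error bound.

Now count the inner products of step 3 up to and including its first bad call, or all of them if no call is bad. By Lemmas 3 and 6, the expected contribution of APPLY is at most

$$c\sum_{l=0}^\ell(2^{l/2}\delta)^{-\theta}\log^c(2/\delta)\le c\,\delta^{-\theta}\log^c(2/\delta).$$

There is no logarithm here if $\kappa=1$ or $(\kappa,\nu)$ is regular.

By Lemmas 4 and 6, the expected contribution of SOLVE is at most $c\,\delta^{-\theta^0/(1+p)}\log^c(2/\delta)$, and

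$$\frac{\theta^0}{1+p}=\max\Big\{\frac{4s}{(1+p)((1-\kappa)s+2r)},\ \theta_3\Big\}\le\theta.$$

If $\kappa<1$, the first member of the maximum is smaller than $\theta_2$. For regular pairs the inequality is then strict, and the logarithm is absorbed. If $\kappa=1$, all counted calls of SOLVE read entries of a single matrix $P_nAP_n$ with $2^{rn}\le200\,\delta^{-1/(1+p)}$. That matrix has $O(\delta^{-\theta})$ entries.

By Markov's inequality, the total count exceeds $4/\eta$ times its expectation with probability at most $\eta/4$. When all calls are good, this count equals $card(IP)$. ∎

If $r\ge s$ and $\kappa<1$, then $\theta_3<2$, which implies $\theta_3<\theta_2$. In that case regularity fails only when $\theta_1=\theta_2$, that is, for at most one $\nu$.

We next show that the exponent cannot be improved.

**Theorem 3.** *Fix $\kappa\in[0,1]$, $\nu>0$ and $C>0$. For small $\delta$, every randomized $(\nu,C,N)$-successful method satisfies the following.*

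*(i) If $\nu\le1/2$, then $N\ge c\,\delta^{-\max\{\theta_2,\theta_3\}}$.*

*(ii) If the method is also $(\nu',C,\infty)$-successful for a fixed $\nu'\in(0,\nu]$, then $N\ge c\,\delta^{-\theta_1/(2\nu'+1)}$.*

*Proof.* (i) In (11), choose the $i_a$ and $L_a$ uniformly at random among all admissible choices. Suppose that

$$C\delta^{p/(1+p)}\le\tfrac1{16}\sigma^p\sqrt{U/M}. \tag{19}$$

From the output form the set $\hat L=\{l\in I_m:(\hat x,\varphi_l)<\sigma^p/(4\sqrt M)\}$. Replace it by the empty set if it has more than $2U$ elements. If the method requests more than $N$ inner products, interrupt it and put $\hat L=\emptyset$.

Each misclassified index contributes at least $\sigma^{2p}/(16M)$ to the squared error. A successful run therefore misclassifies at most $U/16$ indices, and

$$\mathbb E|\hat L\cap L|\ge\tfrac34\cdot\tfrac{15}{16}\,U>U/2. \tag{20}$$

Fix $a$. Condition on the random numbers of the method and on all pairs $(i_b,L_b)$ with $b\ne a$. Consider the run with the same $y$ but with the $a$-th term deleted from $A$. This run is now fixed.

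The index $i_a$ is uniform on at least $M/2$ values. Independently of it, $L_a$ contains any given index with probability at most $2t/M$. So the fixed run reads an entry in $\{i_a\}\times L_a$ with probability at most $4Nt/M^2$. If it reads none, it coincides with the true run. Hence

$$\mathbb E|\hat L\cap L_a|\le t\,\frac{4Nt}{M^2}+2U\,\frac{2t}M\le t\Big(\frac{4Nt}{M^2}+\frac14\Big).$$

Summing over $a$ and comparing with (20) gives $N\ge M^2/(16t)$.

We make two choices of $R$ and $t$. Both satisfy (10) for large $M$, and in both we take the largest $m$ allowed by (19).

- Let $t=1$ and $R=\lfloor M^{(1+\kappa p)/(1+p)}/16\rfloor$. Then $\sigma^p\sqrt{U/M}\sim(M^{-2/\theta_2})^{p/(1+p)}$. Hence $M^2\sim\delta^{-\theta_2}$ and $N\ge c\delta^{-\theta_2}$.
- Let $R=\lceil M^\kappa/32\rceil$ and $t=\lfloor M/(16R)\rfloor$. Then $U\sim M\sim\delta^{-s/(r(1+p))}$. Hence $N\ge cM^{1+\kappa}\ge c\delta^{-\theta_3}$.

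(ii) Put $p'=2\nu'$. Let $m$ be maximal with $\sigma^{p'}>2C\delta^{p'/(1+p')}$, where now $\sigma=2^{-rm}$. Compare the zero problem $A=0$, $y_\delta=0$ with the problems

$$A=\sigma\varphi_i\otimes\varphi_i,\qquad x^\dagger=\sigma^{p'}\varphi_i,\qquad y_\delta=y\qquad(i\le\dim V_m),$$

which lie in $\Phi^{0,\nu'}$. Each inner product distinguishes at most one of them from the zero problem.

Suppose $N<\frac14\dim V_m$. By averaging, there is an $i$ such that, with probability greater than $1/2$, the run on the zero problem is successful and reads neither inner product that distinguishes problem $i$. On problem $i$ these runs return an element of norm at most $C\delta^{p/(1+p)}\le C\delta^{p'/(1+p')}$. Their error then exceeds $C\delta^{p'/(1+p')}$, a contradiction. Thus $N\ge\frac14\dim V_m\ge c\delta^{-\theta_1/(1+p')}$. ∎

Since $\nu'$ may be arbitrarily small, Theorems 2 and 3 identify $\theta$ as the optimal exponent among methods that are order optimal for every $\nu>0$. The bounds match up to constants when $\nu\le1/2$ and either $\kappa=1$ or $\theta_2>\max\{\theta_1,\theta_3\}$. In these cases even knowledge of $\nu$ would not reduce the order of the cost. In the other cases we have determined the exponent, but not the factors of subpolynomial size.

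## 6 An example

Let $H=L_2(0,1)$ with the Haar basis, so that $s=1$, and let

$$Ax(t)=\int_0^1k(t,t')x(t')\,dt',\qquad k,\ \partial_tk,\ \partial_{t'}k\in L_2((0,1)^2).$$

This is the case $r=1$ of the model equation in [7, Section 2]. The Jackson inequality in the first variable gives

$$\|(I-P_j)A\|_{HS}^2=\int_0^1\|(I-P_j)k(\cdot,t')\|^2\,dt'\le c\,2^{-2j}\|\partial_tk\|_{L_2}^2.$$

The analogous estimate holds for $A^*$. After scaling, therefore, $A\in\mathcal H^{1,0}$, and Theorem 2 applies with

$$\theta=\max\Big\{1,\frac4{3+4\nu}\Big\}.$$

There is no logarithmic factor unless $\nu=1/4$. The table lists the proved exponents of $1/\delta$ for the class $\mathcal H^{1,0}$.

| | $\nu\to0$ | $\nu=1/8$ | $\nu=3/8$ | $\nu=1/2$ | $\nu=1$ |
|---|---|---|---|---|---|
| Adaptive cross ([7]; [4] for $\nu=1$) | $2$ | $9/5$ | $11/7$ | $3/2$ | $4/3$ |
| Deterministic lower bound (Theorem 1) | $2$ | $8/5$ | $8/7$ | $1^*$ | $1^*$ |
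| Randomized scheme (Theorem 2) | $4/3$ | $8/7$ | $1$ | $1$ | $1$ |

An asterisk marks a bound that holds under the hypothesis of Theorem 1(ii) and carries an additional factor $\log(1/\delta)$. The comparison is asymptotic; the constants in the algorithm were chosen to keep the proofs simple.
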